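\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\dbar}{\bar\partial}

\title{A Trace Criterion for Strong PID Stabilization of\\ Coupled Copies of a Single-Input Time-Delay System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a system with state delays that has no strongly stabilizing PID controller can be strongly stabilized together with identical copies of itself, by one PID controller that couples the copies. We consider spectrally controllable and observable systems with $CB\neq0$ and a non-rational transfer matrix. For systems with one input and no blocking zeros on the imaginary axis, we give an exact answer. Some number of copies can be strongly stabilized if and only if some number of copies has a stabilizing PID controller whose high-frequency loop gain has mean eigenvalue at most one. This is in turn equivalent to the feasibility of a convex interpolation problem in which the number of copies does not appear. A fourth-order example shows that the trace condition is a real obstruction which, unlike the odd number limitation, survives any amount of replication. For multivariable systems of normal rank at least two without blocking zeros in the closed right half-plane, we prove that some number of copies can always be strongly stabilized. The results are existence statements, and we show that the number of copies cannot be bounded in terms of the order and the delays of the system.
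\end{abstract}

{\small
\noindent\textbf{\textit{Keywords ---}} PID control, Time-delay systems, Strong stability, Cooperative stabilization.\smallskip\\
\textbf{\textit{AMS subject classifications ---}} 93B52, 93C23, 93D15, 30E05, 32E30.
}

\section{Introduction}
In this paper we study proportional-integral-derivative (PID) control of a \emph{bank}, by which we mean finitely many identical copies of a linear system with state delays. The copies do not interact, except through one controller with full gain matrices.

Our starting point is the work of Appeltans, Niculescu and Michiels \cite{ANM}. A stable PID loop may be destabilized by an arbitrarily small feedback delay or by an arbitrarily accurate approximation of the derivative. They call a loop \emph{strongly stable} if no such small error can destabilize it, a notion close to w-stability \cite{GS}. The decisive object is the high-frequency loop gain $M=K_dCB$. A fast low-pass filter makes a stable loop strongly stable if $M-I$ is Hurwitz, and makes it unstable if $M$ has an eigenvalue with real part above one. Some stabilizable systems admit no controller of the first kind. The obstruction identified in \cite[Proposition~4.6]{ANM}, following \cite{MVHN}, is the \emph{odd number limitation}: if derivative action has to remove an odd number of unstable roots, then $\det(I-M)$ has the wrong sign.

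A sign disappears when the system is duplicated. This suggests the question of this paper: \emph{which time-delay systems can be strongly stabilized together with enough copies of themselves, and what remains of the odd number limitation?} We assume throughout that the system is spectrally controllable and observable, that $CB\ne0$, and that the transfer matrix is not rational. Our results are the following.
\begin{enumerate}
\item Suppose that there is one input and no blocking zero on the imaginary axis. Then some bank can be strongly stabilized if and only if some bank has a stabilizing PID controller with $\tr(M-I)\le0$. Both stabilizability and strong stabilizability of some bank are equivalent to convex feasibility problems (Theorem~\ref{th:trace}). More generally, we determine the sets in which the spectrum of $M$ can be placed (Theorem~\ref{th:general}).
\item There is a fourth-order system which is stabilized by derivative feedback, but of which no bank can be strongly stabilized. An arbitrarily small term with a long delay removes this obstruction, at the price of an unbounded number of copies (Proposition~\ref{prop:example}).
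\item Suppose that the transfer matrix is a row, a column, or of normal rank at least two, and has no blocking zero in $\Re\lambda\ge-\alpha$, where $\alpha\ge0$. Then some bank can be strongly stabilized with $M$ nilpotent and with nominal decay rate larger than $\alpha$ (Theorem~\ref{th:mimo}).
\end{enumerate}

The closest earlier work is that of Hara, Kanno and Tanaka \cite{HKT}. They show that stabilizing identical finite-dimensional agents by a static coupling reduces to stabilizing one agent by a complex gain, and that this can succeed where every real gain fails. Complex gains were also used against the odd number limitation of delayed feedback control in \cite{FFGHS}. A complex gain is realized by two copies. The three gain matrices of a PID controller need not commute, and we will see that two copies are far from enough. Recent work on the fragility of PID loops treats the numerical co-design of gains and filter \cite{TM} and sampled backward differences \cite{LWZ}, in both cases for a fixed plant. For a fixed plant, static output feedback stabilization is NP-hard even without delays \cite{Lof}, and convex conditions for delay systems such as those of \cite{BTP} are sufficient ones. To our knowledge, no exact criterion for banks of time-delay systems was known, with or without the requirement of strong stability.

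The proofs borrow three ideas. A power of any homogeneous polynomial is the determinant of a matrix of linear forms \cite{Roby,BH}; this turns our problem into that of finding an algebraic hypersurface which avoids a piece of a transcendental curve. Such hypersurfaces can be obtained from $L^2$ estimates applied to high powers of a function without zeros, as in \cite{DS,Guedj}. Finally, functions on an analytic curve can be extended to the ambient space with a small loss of growth, as shown for plurisubharmonic functions in \cite{CGZ}. The main difficulty here is that the piece of curve runs into an essential singularity, at the very line on which the spectrum of $M$ is read off.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:nec} derives the convex conditions, and Section~\ref{sec:suf} proves that they are sufficient. Section~\ref{sec:strong} contains the trace criterion and the fourth-order example. Section~\ref{sec:mimo} treats several inputs, and Section~\ref{sec:concl} concludes.

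\section{Problem statement}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=A_0x(t)+\sum_{k=1}^K A_kx(t-\tau_k)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and arbitrary delays $\tau_k>0$. Put
\[
\Delta(\lambda)=\lambda I-A_0-\sum_{k=1}^KA_ke^{-\lambda\tau_k},\qquad G(\lambda)=C\Delta(\lambda)^{-1}B .
\]
A \emph{blocking zero} is a point at which all entries of $G$ vanish.

In a bank of $N$ copies of \eqref{eq:sys}, the stacked inputs and outputs are connected by
\[
u(t)=K_py(t)+K_d\dot y(t)+K_i\int_0^ty(s)\,ds,\qquad K_p,K_d,K_i\in\R^{Nm\times Np}.
\]
With $q=\rank K_i$ integrators, the characteristic function of \cite{ANM} is the entire function
\[
H(\lambda)=\lambda^q\det\Big(I_N\otimes\Delta(\lambda)-(I_N\otimes B)\big(K_p+\lambda K_d+\lambda^{-1}K_i\big)(I_N\otimes C)\Big).
\]
We write
\[
M=K_d(I_N\otimes CB).
\]
The controller is \emph{stabilizing} if $I-M$ is invertible and $H$ has no zeros in the closed right half-plane $\Cp$. It is \emph{strongly stabilizing} if, in addition, the loop in which $\dot y$ is passed through the filter $1/(1+\lambda T)$ is strongly stable in the sense of \cite[Definition~4.1]{ANM} for all sufficiently small $T>0$. We use only the following two facts about this notion.

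\begin{proposition}[{\cite[Propositions 4.1 and 4.4]{ANM}}]\label{prop:ANM}
A stabilizing controller is strongly stabilizing if all eigenvalues of $M$ have real part less than one. It is not strongly stabilizing if some eigenvalue has real part larger than one.
\end{proposition}

Complex gains may be used freely. Indeed, replace each complex gain $K'+\jmath K''$ for $N$ copies by the real gain $\left[\begin{smallmatrix}K'&-K''\\K''&K'\end{smallmatrix}\right]$ for $2N$ copies. After a change of basis, the new loop consists of the complex loop and its conjugate. So only conjugates are added to the zeros of $H$ and to the eigenvalues of $M$.

\begin{example}
The system $G=-\lambda/(\lambda^2-\omega_0^2)$, $\omega_0>0$, of \cite[Example~2.1]{ANM} can be stabilized only with $M>1$, hence not strongly. Now take two copies and
\[
K_d=(I+\epsilon \mathsf J)^2-I,\qquad K_p=2\omega_0\mathsf J(I+\epsilon \mathsf J),\qquad K_i=0,\qquad \mathsf J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
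\]
with $0<\epsilon<1$. Then $H=\det\big((I+\epsilon \mathsf J)\lambda+\omega_0\mathsf J\big)^2$ has the zeros $\omega_0(-\epsilon\pm\jmath)/(1+\epsilon^2)$, and $M-I=-(I+\epsilon \mathsf J)^2$ is Hurwitz. The pair is thus strongly stabilized, with an arbitrarily small derivative gain. \hfill$\diamond$
\end{example}

We want to know how far this effect goes for systems with infinitely many modes.

\begin{assumption}\label{ass:main}
The matrices $[\,\Delta(\lambda)\ \ B\,]$ and $[\,\Delta(\lambda)^T\ \ C^T\,]$ have rank $n$ for all $\lambda\in\C$, the product $CB$ is not zero, and $G$ is not rational.
\end{assumption}

The first condition is spectral controllability and observability. The second excludes only the case in which stability already implies strong stability \cite[Proposition~4.5]{ANM}. The third says that the delays are visible in the transfer matrix. Until Section~\ref{sec:mimo} we also assume the following.

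\begin{assumption}\label{ass:single}
There is one input, and $G$ has no blocking zeros on the imaginary axis.
\end{assumption}

\section{Necessary conditions that do not depend on the number of copies}\label{sec:nec}

\subsection{Controllers and forms}
A quasi-polynomial is a finite sum $\sum_k p_k(\lambda)e^{-h_k\lambda}$ with nonzero polynomials $p_k$ and distinct \emph{delays} $h_k\ge0$. Its degree is $\max_k\deg p_k$. Define
\[
a(\lambda)=\lambda\det\Delta(\lambda),\qquad b(\lambda)=C\adj\Delta(\lambda)\,B\in\C^p,\qquad b_\infty=CB\neq0 .
\]
These functions have the following properties.
\begin{enumerate}
\item[(P1)] $a-\lambda^{n+1}$ and $b-b_\infty\lambda^{n-1}$ are quasi-polynomials of degree at most $n$ and $n-2$, respectively.
\item[(P2)] The largest delay $h$ that occurs in $a$ or $b$ is positive.
\item[(P3)] $b$ has no zero on the imaginary axis and none in common with $a$.
\end{enumerate}
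For (P3), note that at a zero of $\det\Delta$ the matrix $\Delta$ has rank $n-1$, so that $\adj\Delta=v_1v_2^T$ with $Cv_1\ne0$ and $v_2^TB\ne0$. In particular, the zeros of $b$ are the blocking zeros. Let $Z_+$ and $Z_-$ be the sets of those in the right and the left half-plane. By (P1), every right half-plane contains only finitely many of them. Let $\nu$ be the number of points of $Z_+$, counted with multiplicity.

We write points of $\C^{1+3p}$ as $X=(X_0,X_i,X_p,X_d)$ and put
\[
\gamma=(a,\,b,\,\lambda b,\,\lambda^2b),\qquad X_*=(1,0,0,0),\qquad X_\infty=(1,0,0,b_\infty).
\]
Let $L$ be the span of $X_*$ and $X_\infty$, which is a line in projective space. The vector $\gamma(\lambda)$ never vanishes, it is a multiple of $X_*$ at each blocking zero, and in every right half-plane
\begin{equation}\label{eq:asym}
\gamma(\lambda)=\lambda^{n+1}\big(X_\infty+O(1/\lambda)\big),\qquad\lambda\to\infty .
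\end{equation}

A \emph{form} is a complex homogeneous polynomial $f(X)$ of degree $N\ge1$. It is \emph{monic} if $f(X_*)=1$. The \emph{fast spectrum} of a monic form consists of the numbers $\mu_1,\dots,\mu_N$ in
\[
f(1,0,0,tb_\infty)=\prod_{k=1}^N(1-\mu_kt).
\]
A monic form is \emph{stabilizing} if $f(X_\infty)\ne0$ and $f\circ\gamma$ has no zeros in $\Cp$.

\begin{proposition}\label{prop:forms}
Let $\Omega\subset\C\setminus\{1\}$ be symmetric about the real axis. Some bank has a stabilizing controller with the spectrum of $M$ in $\Omega$ if and only if there is a stabilizing form with fast spectrum in $\Omega$.
\end{proposition}
\begin{proof}
A controller for $N$ copies defines the monic form
\begin{equation}\label{eq:det}
f(X)=\det\big(X_0I_N-K_i(I_N\otimes X_i)-K_p(I_N\otimes X_p)-K_d(I_N\otimes X_d)\big).
\end{equation}
Its fast spectrum is the spectrum of $M$, and $f\circ\gamma=\lambda^{N-q}H$.

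Suppose that the controller is stabilizing. If $q=N$, then so is $f$. Otherwise choose $g\in\C^p$ with $g^Tb(0)\ne0$. The forms $(g^TX_i)^{N-l}(g^TX_p)^l$, $0\le l<N-q$, vanish on $L$ and equal $(g^Tb)^N\lambda^l$ on $\gamma$. Add a combination of them to $f$ so that $f\circ\gamma$ vanishes to order $N-q$ at $-\epsilon$. Its coefficients tend to zero with $\epsilon$. By Rouch\'e's theorem and \eqref{eq:asym}, the new form is stabilizing for small $\epsilon>0$.

Conversely, let $f$ be a stabilizing form of degree $N$. We recall the classical linearization \cite{Roby,BH}. Write $f=l_1^N+\dots+l_r^N$ with linear forms $l_k$. Tensor products of clock and shift matrices give matrices $E_k$ of size $N^r$ with $E_k^N=I$ and $E_{k'}E_k=e^{2\pi\jmath/N}E_kE_{k'}$ for $k<k'$. Then $\mathcal L=\sum_k l_kE_k$ satisfies $\mathcal L^N=fI$, so $\det\big(\mathcal L(X_*)^{-1}\mathcal L(X)\big)=f^{N^{r-1}}$. This power of $f$ is therefore of the type \eqref{eq:det}, with complex gains. It has no zeros on $\gamma(\Cp)$, so these gains are stabilizing. Doubling the bank makes them real.
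\end{proof}

\subsection{Certificates}
For a function $\chi$ we write $\chi^\#(\lambda)=\overline{\chi(-\bar\lambda)}$. The following lemma is classical.

\begin{lemma}\label{lem:reflect}
Let $\chi$ be a quasi-polynomial with smallest delay $h_-$, largest delay $h_+$, and zeros $\lambda_k$, none of them on the imaginary axis. Then
\begin{align}
\log\Big|e^{-(h_-+h_+)\lambda}\,\frac{\chi^\#(\lambda)}{\chi(\lambda)}\Big|&=\sum_k\log\Big|\frac{\lambda+\bar\lambda_k}{\lambda-\lambda_k}\Big|,\label{eq:blaschke}\\
\Re\frac{\chi'}{\chi}(\jmath\omega)+\frac{h_-+h_+}2&=\sum_k\frac{-\Re\lambda_k}{|\jmath\omega-\lambda_k|^2},\qquad\omega\in\R,\label{eq:slope}
\end{align}
and the tails of both series tend to zero locally uniformly.
\end{lemma}
\begin{proof}
Divide $e^{h_-\lambda}\chi$ and $e^{-h_+\lambda}\chi^\#$ by a high power of $\lambda+1$. The two functions are then bounded in $\Cp$, holomorphic across the imaginary axis, and of equal modulus on it. Neither decays exponentially along the positive real axis. In the inner--outer factorization \cite[Chapter~II]{Garnett} they therefore have the same outer factor and no singular factor. Their quotient is a quotient of Blaschke products, which is \eqref{eq:blaschke}. Differentiating with respect to $\Re\lambda$ gives \eqref{eq:slope}.
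\end{proof}

Let $\mathcal A$ be the space of functions that are holomorphic on some half-plane $\Re\lambda>-\epsilon$ and have a finite limit as $\lambda\to\infty$ there. By Cauchy's estimates, their derivatives tend to zero at infinity in $\Cp$. The next definition records the properties of the logarithm of the characteristic function per copy.

\begin{definition}\label{def:cert}
A \emph{certificate} consists of a function $\phi\in(n+1)\log(\lambda+1)+\mathcal A$ and a polynomial $Q$ on $\C^{3p}$, containing only terms of degree $1,\dots,\nu-1$, such that
\begin{enumerate}
\item[\rm(C1)] $\Re\phi'(\jmath\omega)>-h/2$ for all $\omega\in\R$;
\item[\rm(C2)] $\Re\phi=\log|a|+\Re Q\big(b/a,\lambda b/a,\lambda^2b/a\big)+O(\|b\|^\nu)$ near each $z\in Z_+$;
\item[\rm(C3)] $\Re\phi(-\bar z)-h\Re z>\log|a(z)|$ for each $z\in Z_-$.
\end{enumerate}
Its \emph{moments} $s_1,\dots,s_{\nu-1}$ are defined by $Q(0,0,tb_\infty)=-\sum_{k=1}^{\nu-1}s_kt^k/k$. If $\nu\le1$, then $Q=0$ and there are no moments.
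\end{definition}

Condition (C2) consists of finitely many real linear equations, and (C1) and (C3) are linear inequalities. Hence the certificates form a convex set.

\begin{proposition}\label{prop:nec}
If there is a stabilizing form with fast spectrum $\mu_1,\dots,\mu_N$, then there is a certificate with moments $s_k=\frac1N\sum_l\mu_l^k$.
\end{proposition}
\begin{proof}
Let $\chi=f\circ\gamma$ and $\phi=\frac1N\log\chi$. Let $Q$ consist of the terms of degree less than $\nu$ in the Taylor series of $\frac1N\log f(1,\xi)$ at $\xi=0$. By \eqref{eq:asym}, $\phi$ belongs to the required class. Condition (C2) and the values of the moments hold by construction.

The quasi-polynomial $\chi$ has $h_-=0$ and $h_+\le Nh$. It has at least one zero, and all its zeros lie in the open left half-plane. So \eqref{eq:slope} gives (C1). At $z\in Z_-$ we have $\chi(z)=a(z)^N$, and every term of the sum in \eqref{eq:blaschke} is positive. This gives (C3).
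\end{proof}

Call a family $\rho_t\in\mathcal A$ \emph{negligible} if it is uniformly bounded on $\Cp$ and, as $t\to0$, $\rho_t\to0$ locally uniformly on $\Cp$ and $\rho_t'\to0$ uniformly on the imaginary axis.

\begin{lemma}\label{lem:open}
Let $(\phi,Q)$ be a certificate.
\begin{enumerate}
\item If $\rho_t$ is negligible, then $\phi+\rho_t$ satisfies {\rm(C1)} and {\rm(C3)} for small $t$.
\item Given Taylor expansions modulo $O(\|b\|^\nu)$ at the points of $Z_+$ that tend to zero with $t$, there is a negligible family of rational functions, vanishing at infinity, with these expansions.
\item Every polynomial of the same type as $Q$ and close enough to it belongs to a certificate.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition (C1) holds with a uniform margin, because $\phi'\to0$ and $h>0$. By (P1), $|a(z)|\le|z|^{n+1}(1+ce^{-h\Re z}/|z|)$ for large $z\in Z_-$. The margin in (C3) is thus at least $-c'-\log(e^{h\Re z}+c/|z|)$. This tends to $+\infty$ as $z\to\infty$ in $Z_-$, since then $\Re z\to-\infty$. So only finitely many of the conditions (C3) matter, and part 1 follows. Part 2 is Hermite interpolation of $\nu^2$ data by the functions $(\lambda+1)^{-k}$, $1\le k\le\nu^2$. For part 3, use part 2 to restore (C2).
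\end{proof}

\section{From a certificate to a controller}\label{sec:suf}
This section proves a converse of Proposition~\ref{prop:nec}. It uses only (P1)--(P3), so $a$ and $b$ may have complex coefficients and $a(0)$ need not be zero.

\begin{proposition}\label{prop:suf}
Suppose that the moments of a certificate are $s_k=\int\mu^k\,d\kappa(\mu)$, $1\le k<\nu$, for a finitely supported probability measure $\kappa$ on $\C\setminus\{1\}$. Then there is a stabilizing form with fast spectrum in $\supp\kappa$.
\end{proposition}

We first construct a form $f_0$ with the right fast spectrum and a function $\chi$ without zeros in $\Cp$. We then look for a form which equals $f_0^N$ on $L$ and is close to $\chi^N$ on $\gamma(\Cp)$. Section~\ref{sub:match} achieves this near finitely many points. Section~\ref{sub:proof} corrects the error, first by an entire function and then by a form. We write $F_1\asymp F_2$ if $F_1/F_2$ lies between two positive constants.

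\subsection{Preparation}
Choose unit vectors $g,\tilde g\in\C^p$ and put $\beta=g^Tb$ and $\tilde\beta=\tilde g^Tb$. Zeros of $\beta$ that are not zeros of $b$ are called \emph{spurious}; there are none if $p=1$. We require the following, each of which excludes only a null set of vectors.
\begin{itemize}
\item $g^Tb_\infty\ne0$, and $\beta$ vanishes at each point of $Z_+$ to the same order as $b$.
\item Neither $\beta$ nor $\tilde\beta$ has a zero on the imaginary axis.
\item $\tilde\beta$ has the same largest delay as $b$ and does not vanish at any spurious zero of $\beta$.
\end{itemize}

\begin{lemma}\label{lem:prep}
There are a monic form $f_0$, of some degree $N_0$ and with fast spectrum in $\supp\kappa$, and a function $\chi$, holomorphic and without zeros on a half-plane $\Re\lambda>-\epsilon$, such that
\[
D=f_0\circ\gamma,\qquad U=\chi/D,\qquad \chi^*=e^{-N_0h\lambda}\chi^\#
\]
have the following properties.
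\begin{enumerate}
\item[\rm(N1)] $D$ has largest delay $N_0h$. It has no zero on the imaginary axis and none in common with $\beta$.
\item[\rm(N2)] $U$ extends holomorphically to $\lambda=\infty$, with $U(\infty)=1$.
\item[\rm(N3)] $U=1+O(|\beta|^\nu)$ near $Z_+$, and $|U|<1$ at the spurious zeros in $\Cp$.
\item[\rm(N4)] $\Re(\chi'/\chi)>-N_0h/2$ on the imaginary axis, and $|\chi^*|>|D|$ on $Z_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $l(\xi)$ be a linear function on $\C^{3p}$ with $l(0,0,b_\infty)=1$. A small change of the moments is obtained by adding small multiples of $l,\dots,l^{\nu-1}$ to $Q$. By Lemma~\ref{lem:open} we may therefore assume that $\kappa$ has rational weights $\kappa_k$ at its points $\mu_k$. Let $N_0\ge\nu$ be a common denominator and put $P=\prod_k(1-\mu_kl)^{N_0\kappa_k}$. Let $P_1$ consist of the terms of degree less than $\nu$ in the Taylor series of $e^{N_0Q}-P$. By the hypothesis on the moments, $P_1(0,0,tb_\infty)=0$ for all $t$. Define $f_0$ by
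\[
f_0(1,\xi)=P(\xi)+P_1(\xi)+\eta\,(\tilde g^T\xi_i)^{N_0},\qquad\eta\in\C .
\]
Its fast spectrum consists of the $\mu_k$, and $f_0(1,\xi)=e^{N_0Q(\xi)}+O(\|\xi\|^\nu)$.

The function $D$ depends on $\eta$ through the term $\eta\tilde\beta^{N_0}$, and it equals $a^{N_0}\neq0$ at the zeros of $b$. Hence the statements about zeros in (N1) hold for almost all $\eta$. If the delay $h$ occurs in $b$, the coefficient of $e^{-N_0h\lambda}$ in $D$ vanishes for at most one $\eta$. Otherwise this coefficient comes from $a^{N_0}$ alone and is not zero. Choose $\eta$ so that (N1) holds and so large that $|D|>|e^{N_0\phi}|$ at the finitely many spurious zeros in $\Cp$.

The function $\chi=e^{N_0\phi}$ now satisfies (N4) and the second half of (N3). By (C2), $\log|U|=O(|\beta|^\nu)$ near $z\in Z_+$. So $U=U(z)+O(|\beta|^\nu)$ there, with $|U(z)|=1$. Write
\[
U=e^{\rho}\prod_k\frac{\lambda+1}{\lambda-\lambda_k},\qquad\rho\in\mathcal A,
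\]
where the product runs over the zeros of $D$ in $\Cp$. For small $t>0$, replace $\rho$ by
\[
\rho\Big(\frac{\lambda}{1+t\lambda}\Big)-\rho\Big(\frac1t\Big)\frac{t\lambda}{1+t\lambda}.
\]
This function is holomorphic at infinity and vanishes there. The change is negligible, because $\rho'\to0$ at infinity and because $|1+t\lambda|\ge1$ and $|\lambda/(1+t\lambda)|\ge1/(t+1/|\lambda|)$ on $\Cp$. By Lemma~\ref{lem:open}, a further negligible change restores $U=U(z)+O(|\beta|^\nu)$ near each $z\in Z_+$, with $U(z)$ now a root of unity. For small $t$ all strict inequalities persist. Finally, replace $f_0$ and $\chi$ by a common power for which all $U(z)$ equal one.
\end{proof}

The next lemma says that the reflected function $\chi^*$ dominates $\chi$ just left of the imaginary axis, and dominates $D$ near $Z_-$ and near infinity.

\begin{lemma}\label{lem:margin}
There are $\sigma,\delta>0$ such that $\chi$ is holomorphic without zeros for $\Re\lambda>-3\sigma$, the product $D\beta$ has no zeros for $|\Re\lambda|\le3\sigma$, and the following hold.
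\begin{enumerate}
\item $|\chi|\le e^{-4\delta}|\chi^*|$ on the strip $S=\{-2\sigma\le\Re\lambda\le-\sigma\}$.
\item The set $E=\{\lambda:\Re\lambda\le-\sigma,\ |D|\ge e^{-4\delta}|\chi^*|\}$ is compact and disjoint from $Z_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\chi'/\chi\to0$ at infinity, (N4) shows that $\Re(\chi'/\chi)+N_0h/2$ has a positive lower bound on a narrow strip around the imaginary axis. The integral of this function from $-x+\jmath\omega$ to $x+\jmath\omega$ is the value of $\log|\chi^*/\chi|$ at $-x+\jmath\omega$. This gives part 1. By (P1) and (N2),
\[
|D/\chi^*|\le(1+o(1))\big(e^{N_0h\Re\lambda}+c/|\lambda|\big)
\]
as $\lambda\to\infty$ in the left half-plane. Together with (N4), this gives part 2 for small $\delta$.
\end{proof}

We fix $\sigma$ and $\delta$. On $\Re\lambda\ge-2\sigma$ we have $|\chi|\asymp\|\gamma\|^{N_0}$, and for large $\lambda$ in this half-plane also $|D|\asymp\|\gamma\|^{N_0}$ and $|\beta|\asymp|\lambda|^{-2}\|\gamma\|$. Moreover, $|\chi^*|\asymp\|\gamma\|^{N_0}$ on $S$ and on compact subsets of the left half-plane.

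\subsection{A subharmonic weight}
The function $\chi^*$ may grow faster than $\|\gamma\|^{N_0}$. We obtain a substitute with the right growth by reflecting only finitely many zeros of $D$.

\begin{lemma}\label{lem:weight}
Let $\Sigma$ be the union of $S$ and a compact subset of the open left half-plane, and let $\varepsilon>0$. There is a subharmonic function $w$ on $\C$, Lipschitz on $\Re\lambda\ge-\sigma$, such that
\begin{gather*}
w=\log|\chi|\ \text{ on }\Cp,\qquad w\le N_0\log\|\gamma\|+O(1)\ \text{ on }\C,\\
w\ge\log|\chi^*|-\delta-\varepsilon\log(1+|\lambda|)\ \text{ on }\Sigma .
\end{gather*}
\end{lemma}
\begin{proof}
As $h>0$, the function $D$ has infinitely many zeros $\lambda_k$, and $\Re\lambda_k\to-\infty$. Order them by decreasing real part. For a large integer $J$, put $w=\log|\chi|$ on $\Cp$, and in the left half-plane put
\begin{equation}\label{eq:w}
w=\log|\chi^*|-\sum_{k>J}\log\Big|\frac{\lambda+\bar\lambda_k}{\lambda-\lambda_k}\Big|
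=\log|DU^\#|+\sum_{k\le J}\log\Big|\frac{\lambda+\bar\lambda_k}{\lambda-\lambda_k}\Big|.
\end{equation}
The two expressions agree by \eqref{eq:blaschke} and (N1). The first shows that $w$ is subharmonic in the left half-plane and continuous across the imaginary axis. The second, with (N2), gives the Lipschitz property and shows that $w-\log|D|$ is bounded near infinity. This yields the upper bound.

The jump of $\partial w/\partial\Re\lambda$ across the axis at $\jmath\omega$, from left to right, is
\[
2\Re\frac{U'}{U}(\jmath\omega)+\sum_{k\le J}\frac{-2\Re\lambda_k}{|\jmath\omega-\lambda_k|^2},
\]
and $w$ is subharmonic on $\C$ if this is positive for all $\omega$. By (N2), the first term is $O(\omega^{-2})$. Since $-\sum_{k\le J}\Re\lambda_k\to+\infty$, there are $J_0$ and $\omega_1$ such that the jump is positive for $J=J_0$ and $|\omega|\ge\omega_1$. The same then holds for all $J\ge J_0$, because the added terms are positive. On $|\omega|\le\omega_1$, by \eqref{eq:slope}, the jump converges uniformly to $2\Re(\chi'/\chi)+N_0h>0$. So $w$ is subharmonic for large $J$.

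Finally, the tail sum in \eqref{eq:w} is bounded on $S$ for each $J$, and it decreases to zero locally uniformly as $J\to\infty$. This gives the lower bound for large $J$.
\end{proof}

\subsection{Matching at finitely many points}\label{sub:match}

\begin{lemma}\label{lem:match}
There are a constant $c$ and an integer $k_0\ge1$ with the following property. For all integers $\ell\ge1$ and $N\ge k_0\ell$, there is a form $F$ of degree $NN_0$, equal to $f_0^N$ on $L$, such that $\Phi=F\circ\gamma$ satisfies
\begin{equation}\label{eq:F1}
|\Phi|\le c^\ell e^{\delta N}|D|^{N-k_0\ell}\,\|\gamma\|^{k_0\ell N_0}
\end{equation}
on $\C$, and
\begin{equation}\label{eq:F2}
|\Phi-\chi^N|\le c^\ell e^{\delta N}|D|^N\Big(\frac{|\beta|}{(1+|\lambda|)\|\gamma\|}\Big)^{\ell}
\end{equation}
near the zeros of $\beta$ in $\Cp$ and near infinity in $\Re\lambda\ge-2\sigma$. Near the zeros of $\beta$ in $E$, the right-hand side of \eqref{eq:F2} bounds $|\Phi|$. These neighborhoods do not depend on $\ell$ or $N$.
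\end{lemma}
\begin{proof}
We define a holomorphic function $V$ near finitely many points of projective space. Put $Y=g^TX_p/X_0$ and $Y_1=g^TX_d/X_0$. On $\gamma$ these equal $Y(\lambda)=\lambda\beta/a$ and $\lambda Y(\lambda)$, and $Y$ vanishes on $L$.

\emph{The point $X_*$.} If $\nu=0$, take $V=1$. Otherwise $(U-1)/Y^\nu$ is holomorphic near $Z_+$, by (N3). For small $\eta$, the equation $Y(\lambda)=\eta$ has $\nu$ solutions near $Z_+$. Let $\sum_{l<\nu}v_l(\eta)\lambda^l$ be the polynomial that interpolates $(U-1)/Y^\nu$ at these solutions. Its coefficients are holomorphic in $\eta$, by Weierstrass division. Take
\[
V=1+\sum_{l=0}^{\nu-1}v_l(Y)\,Y^{\nu-l}Y_1^l .
\]
Then $V=1$ on $L$, and $V\circ\gamma=U$ near every point of $Z_+$.

\emph{The point $X_\infty$.} Here $Y/Y_1$ is holomorphic and vanishes on $L$. By (N2), $V=U(Y_1/Y)$ is holomorphic, $V=1$ on $L$, and $V\circ\gamma=U$.

\emph{The points $\gamma(z)$, for $z$ a spurious zero in $\Cp\cup E$.} These do not lie on $L$. Near them $\tilde g^TX_p/\tilde g^TX_i$ is holomorphic and equals $\lambda$ on $\gamma$, so they are distinct. Take $V=U(\tilde g^TX_p/\tilde g^TX_i)$ if $z\in\Cp$, and $V=0$ if $z\in E$. By Lemma~\ref{lem:margin}, all zeros of $\beta$ in $E$ are spurious.

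Work in an affine chart that contains all these points. At each of them $|V|\le1$, so $|V|\le e^\delta$ on small disjoint polydiscs around them. Let $k_1\ge3$ bound the multiplicities of the zeros of $\beta$ in $\Cp\cup E$. Put $k_0=c_0k_1$, with $c_0$ from Lemma~\ref{lem:interp} in the appendix. Apply that lemma, with order $k_1\ell$, to the function $f_0^{k_0\ell}(V^N-1)$, which is bounded by $c^\ell e^{\delta N}$. Homogenize the resulting polynomial to a form $F_1$ of degree $k_0\ell N_0$, and put
\[
F=f_0^N+f_0^{N-k_0\ell}F_1 .
\]
Then $F=f_0^N$ on $L$, and the bound on the coefficients gives \eqref{eq:F1}. On each polydisc, $|F-f_0^NV^N|$ is at most $c^\ell e^{\delta N}|f_0|^{N-k_0\ell}$ times the distance to the center raised to the power $k_1\ell$. On $\gamma$, this distance is $O(|\lambda-z|)$ near a zero $z$ of $\beta$ and $O(1/|\lambda|)$ near infinity. Since $|D|\asymp\|\gamma\|^{N_0}$ at these places, the remaining bounds follow from the choice of $k_1$.
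\end{proof}

\subsection{Proof of Proposition~\ref{prop:suf}}\label{sub:proof}
We use H\"ormander's estimate \cite[Theorem~4.4.2]{Hor} in one variable. If $\varphi$ is subharmonic on $\C$ and $\int|v_0|^2e^{-2\varphi}<\infty$, then the equation $\dbar v=v_0$ has a solution with
\begin{equation}\label{eq:hor}
\int_\C|v|^2e^{-2\varphi}(1+|\lambda|^2)^{-2}\le\int_\C|v_0|^2e^{-2\varphi}.
\end{equation}
We take $N=r\ell$, where the integer $r\ge k_0$ is fixed in Step 2, and let $\ell\to\infty$. Put $\bar N=NN_0$. No constant below depends on $\ell$.

\medskip\noindent\emph{Step 1: a smooth correction.}
Let $\theta$ be a smooth function of $\Re\lambda$, equal to $1$ for $\Re\lambda\ge-\sigma$ and to $0$ for $\Re\lambda\le-2\sigma$. Let $\psi$ be a smooth function, equal to $1$ near $E$, whose support is compact and contains no zero of $\beta$ outside $E$. With $\Phi$ from Lemma~\ref{lem:match}, define
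\[
W_0=\beta^{-\ell}\big(\theta\,(\chi^N-\Phi)-(1-\theta)\,\psi\,\Phi\big).
\]
By that lemma, $W_0$ is smooth and $|W_0|\le c^N\|\gamma\|^{\bar N-\ell}$ on $\C$. Moreover,
\[
\beta^\ell\,\dbar W_0=\big(\chi^N-(1-\psi)\Phi\big)\,\dbar\theta-(1-\theta)\,\Phi\,\dbar\psi .
\]
This is supported in the set $\Sigma=S\cup\big(\supp\dbar\psi\cap\{\Re\lambda\le-\sigma\}\big)$, which contains no zero of $\beta$. The function $\chi^N$ occurs in this formula only on $S$, where $|\chi|\le e^{-4\delta}|\chi^*|$. The function $\Phi$ occurs only outside $E$, where $|D|\le e^{-4\delta}|\chi^*|$. Using \eqref{eq:F2} for large $\lambda$ and \eqref{eq:F1} on the bounded remainder of $\Sigma$, we obtain
\begin{equation}\label{eq:dbar}
|\dbar W_0|\le c_1^\ell\,e^{-3\delta N}\,|\chi^*|^{N-\ell/N_0}(1+|\lambda|)^{-\ell}\quad\text{on }\Sigma .
\end{equation}
Here $c_1$ does not depend on $r$. Enlarge it so that also $|\beta|\le c_1(1+|\lambda|)^{-2}|\chi|^{1/N_0}$ on $\Cp$.

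\medskip\noindent\emph{Step 2: an entire correction.}
Fix $r\ge k_0$ with $c_1^2\le e^{\delta r}$. Take $w$ from Lemma~\ref{lem:weight} with $\varepsilon=1/(2r)$, and put $\varphi=(N-\ell/N_0)w$. By \eqref{eq:dbar},
\[
|\dbar W_0|\,e^{-\varphi}\le c_1^\ell e^{-2\delta N}(1+|\lambda|)^{-\ell/2}.
\]
For $\ell\ge4$, solve $\dbar v=\dbar W_0$ with the bound \eqref{eq:hor}. Then $W=W_0-v$ is entire, and $v$ is holomorphic for $\Re\lambda>-\sigma$. Since $w$ is Lipschitz there, $\varphi$ varies by $O(1)$ on discs of radius $\sigma/N$ centered in $\Cp$. The mean value inequality on these discs gives
\begin{equation}\label{eq:v}
|v|\le cN(1+|\lambda|)^2\,c_1^\ell e^{-2\delta N}|\chi|^{N-\ell/N_0}\quad\text{on }\Cp .
\end{equation}
On $\Cp$ we have $\Phi+\beta^\ell W-\chi^N=-\beta^\ell v$. By the choice of $c_1$ and $r$, therefore,
\begin{equation}\label{eq:close}
|\Phi+\beta^\ell W-\chi^N|\le cNe^{-\delta N}|\chi|^N\quad\text{on }\Cp .
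\end{equation}
The bounds on $W_0$ and $v$, and the upper bound on $w$, also give a constant $c_2$ with
\begin{gather}
\int_\C|W|^2\,\|\gamma\|^{-2(\bar N-\ell)}(1+|\lambda|^2)^{-2}\le c_2^{2N},\label{eq:W1}\\
|\beta^\ell W|\le c_2^N\|\gamma\|^{\bar N}\big(|\beta|/\|\gamma\|\big)^{\ell-1}\quad\text{on }\Cp.\label{eq:W2}
\end{gather}
In \eqref{eq:W2}, one factor $|\beta|/\|\gamma\|$ has absorbed the factor $(1+|\lambda|)^2$ of \eqref{eq:v}.

\medskip\noindent\emph{Step 3: a polynomial correction.}
Identify the affine hyperplane $\{g^TX_i=1\}$ with $\C^{3p}$, using coordinates $\zeta$ for which $\|X\|^2=1+\|\zeta\|^2$. The map $\gamma/\beta$ embeds $\{\beta\ne0\}$ in it as a closed complex curve $\mathcal C$, because $g^TX_p=\lambda$ on the image and $\gamma$ never vanishes. We regard
\[
\Psi=W/\beta^{\bar N-\ell}
\]
as a holomorphic function on $\mathcal C$. By \eqref{eq:W1}, it grows in the mean like a polynomial of degree $\bar N-\ell$, whereas we may use degree $\bar N-1$.

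Let $R\ge1$. By Cartan's Theorem~B, every holomorphic function on $\mathcal C\cap\{\|\zeta\|<3R\}$ extends to the ball $\|\zeta\|<3R$. By the open mapping theorem, the extension can be chosen so that its supremum on $\|\zeta\|\le2R$ is at most a constant times the supremum of the given function on a fixed compact subset of $\mathcal C\cap\{\|\zeta\|<3R\}$. By \eqref{eq:W1} and the mean value inequality, $\Psi$ thus has an extension that is bounded on $\|\zeta\|\le2R$ by
\[
\Gamma=c_R\,c_2^N(4R)^{\bar N-\ell}.
\]
The constant $c_R$ depends on $R$ but not on $\ell$.

The homogeneous term of degree $k$ in the Taylor series of this extension is bounded by $\Gamma(\|\zeta\|/2R)^k$ on all of $\C^{3p}$. Let $P$ be the sum of the terms of degree less than $\bar N$. Then $2\Gamma(\|\zeta\|/R)^{\bar N}$ bounds $|P-\Psi|$ on $\mathcal C\cap\{\|\zeta\|\le R\}$, and it bounds $|P|$ for $\|\zeta\|\ge R$. Homogenize $P$ to a form $F_2$ of degree $\bar N$. It is divisible by $g^TX_i$, so it vanishes on $L$. Also
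\[
F_2\circ\gamma-\beta^\ell W=\beta^{\bar N}(P-\Psi),\qquad\|\zeta\|\le\|\gamma\|/|\beta| .
\]
At points of $\Cp$ with $\|\zeta\|\ge R$, inequality \eqref{eq:W2} gives $|\beta^\ell W|\le c_2^NR^{1-\ell}\|\gamma\|^{\bar N}$. Since $\|\gamma\|^{N_0}\asymp|\chi|$ on $\Cp$, we obtain in both regions, and by continuity at the zeros of $\beta$,
\begin{equation}\label{eq:poly}
|F_2\circ\gamma-\beta^\ell W|\le c_R'\,c_3^NR^{-\ell}\,|\chi|^N\quad\text{on }\Cp,
\end{equation}
where $c_3$ does not depend on $R$.

Fix $R>c_3^r$ and put $f=F+F_2$. By \eqref{eq:close} and \eqref{eq:poly}, $(f\circ\gamma)/\chi^N\to1$ uniformly on $\Cp$ as $\ell\to\infty$. On $L$ we have $f=f_0^N$. Hence, for large $\ell$, the form $f$ is monic and stabilizing, and its fast spectrum lies in $\supp\kappa$. \hfill$\square$

\section{Strong stabilizability of banks}\label{sec:strong}

\subsection{The trace criterion}
We can now describe where the spectrum of $M$ can be placed.

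\begin{theorem}\label{th:general}
Let Assumptions~\ref{ass:main} and~\ref{ass:single} hold, and let $\Omega\subset\C\setminus\{1\}$ be nonempty and symmetric about the real axis. Some bank has a stabilizing PID controller with the spectrum of $M$ in $\Omega$ if and only if there are a certificate and a finitely supported probability measure $\kappa$ on $\Omega$ with $s_k=\int\mu^k\,d\kappa(\mu)$ for $1\le k<\nu$.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:forms}, \ref{prop:nec} and~\ref{prop:suf}.
\end{proof}

The theorem applies to each of the three regions in \cite{ANM}: the unit disc for feedback delay, the region for finite differences, and the half-plane for the low-pass filter. For the half-plane, only the first moment turns out to matter.

\begin{theorem}\label{th:trace}
Let Assumptions~\ref{ass:main} and~\ref{ass:single} hold. Some bank has a stabilizing PID controller if and only if a certificate exists. Furthermore, the following are equivalent.
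\begin{enumerate}
\item[\rm(a)] Some bank has a strongly stabilizing PID controller.
\item[\rm(b)] Some bank has a stabilizing PID controller with $\tr(M-I)\le0$.
\item[\rm(c)] There is a certificate which, if $\nu\ge2$, satisfies $\Re s_1<1$.
\end{enumerate}
If $\nu\le1$ and some bank has a stabilizing PID controller, then some bank has a strongly stabilizing one with $M$ nilpotent.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:ANM} shows that (a) implies (b). If $\nu\le1$, all other assertions follow from that proposition and from Theorem~\ref{th:general} with $\Omega=\C\setminus\{1\}$ and $\Omega=\{0\}$.

Let $\nu\ge2$. Suppose that $(s_1,\dots,s_{\nu-1})$ is not in the convex hull of the points $(\mu,\dots,\mu^{\nu-1})$, $\mu\in\Omega$. By separation, there is a nonzero polynomial $\pi(\mu)=\sum_{k=1}^{\nu-1}\pi_k\mu^k$ with
\[
\Re\pi(\mu)\le\Re\sum_k\pi_ks_k\qquad\text{for all }\mu\in\Omega .
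\]
For $\Omega=\C\setminus\{1\}$ this is impossible, and Theorem~\ref{th:general} gives the first assertion.

Now let $\Omega=\{\Re\mu<1\}$. The real part of a polynomial of degree at least two is unbounded above on any half-plane. So $\pi=\pi_1\mu$ with $\pi_1>0$, and the inequality forces $\Re s_1\ge1$. Hence every vector with $\Re s_1<1$ lies in the convex hull. By Theorem~\ref{th:general} and Proposition~\ref{prop:ANM}, (c) implies (a).

Finally, assume (b). The proof of Proposition~\ref{prop:forms} gives a stabilizing form whose fast spectrum is the spectrum of $M$, with multiplicities. Proposition~\ref{prop:nec} then gives a certificate with $s_1=\tr M/N\le1$. By Lemma~\ref{lem:open} we can decrease $s_1$ slightly, which gives (c).
\end{proof}

The banks in (a) and (b) need not have the same size.

\subsection{Illustration using a fourth-order SISO system}
We now show that the trace condition can fail. Consider $G=b/d$, where
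\begin{equation}\label{eq:ex}
b=(\lambda-1)^3,\qquad d=2\lambda(\lambda-1)^3-(\lambda+\epsilon)^3\big(\lambda+\epsilon e^{-\epsilon\lambda}\big)+\eta e^{-\tau\lambda},
\end{equation}
with $0<\epsilon<1\le\tau$ and $0\le\eta\le1$. The function $d$ is monic of degree four and $d(1)\ne0$. The realization in companion form is therefore of the type \eqref{eq:sys} and satisfies Assumptions~\ref{ass:main} and~\ref{ass:single}. It has $CB=1$, $\nu=3$ and $Z_-=\emptyset$.

For $\eta=0$, the feedback $u=2\dot y$ gives $H=-(\lambda+\epsilon)^3(\lambda+\epsilon e^{-\epsilon\lambda})$. It is stabilizing, because $\epsilon^2<\pi/2$. Two copies with this feedback have $\det(I-M)>0$, so parity is no obstacle for banks.

\begin{proposition}\label{prop:example}
For every sufficiently small $\epsilon$ the following hold.
\begin{enumerate}
\item If $\eta=0$, every stabilizing PID controller for any number $N$ of copies of \eqref{eq:ex} satisfies $\tr M>3N/2$. In particular, no bank has a strongly stabilizing PID controller.
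\item There is a $\tau$ such that, for every $\eta\in(0,1]$, some bank has a strongly stabilizing PID controller. The least number of copies needed tends to infinity as $\eta\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a controller, the form \eqref{eq:det} gives $f\circ\gamma=\det\big(aI-b(K_i+\lambda K_p+\lambda^2K_d)\big)$. This is a function of the type
\begin{equation}\label{eq:type}
\chi=a^N+\sum_{k=1}^Nq_k\,b^ka^{N-k},\qquad q_k\text{ real polynomials},\quad\deg q_k\le2k,
\end{equation}
and $\tr M/N$ is the coefficient of $\lambda^2$ in $\bar q=-q_1/N$.

\emph{Part 1.} Let $\eta=0$. We prove a stronger claim. Along any sequence $\epsilon\to0$, and for any functions \eqref{eq:type} without zeros in $\Re\lambda>0$ and with arbitrary $N$, we have $\bar q\to2\lambda^2$.

The delays of $\chi$ are at most $N\epsilon$. By \eqref{eq:slope}, applied to translates of $\chi$, the function $\Theta=\chi'/(N\chi)+\epsilon$ has nonnegative real part for $\Re\lambda>0$. Near $\lambda=1$,
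\begin{equation}\label{eq:jet}
\Theta=\epsilon+a'/a-(\bar q\,b/a)'+O\big((\lambda-1)^5\big).
\end{equation}
As $\epsilon\to0$, $a$ tends to $a_0=2\lambda^2b-\lambda^5$. From $-\lambda^5=a_0(1-2\lambda^2b/a_0)$ we get
\begin{equation}\label{eq:jet0}
5/\lambda=a_0'/a_0-(2\lambda^2b/a_0)'+O\big((\lambda-1)^5\big).
\end{equation}
The terms $(\bar qb/a)'$ and $(2\lambda^2b/a_0)'$ vanish to second order at $1$. Therefore $\Theta(1)\to5$ and $\Theta'(1)\to-5$. The functions $\Theta$ form a normal family. Any limit maps the right half-plane into itself with equality in the Schwarz--Pick lemma at $1$, so it is $5/\lambda$. Comparing \eqref{eq:jet} with \eqref{eq:jet0}, we see that the Taylor coefficients of $\bar qb/a$ at $1$ converge to those of $2\lambda^2b/a_0$ up to order five. As $\bar q$ is quadratic, $\bar q\to2\lambda^2$.

\emph{Part 2.} Fix $\epsilon$ so small that, for $\eta=0$, the coefficient of $\lambda^2$ in $\bar q$ exceeds $3/2$ for all functions in the claim. The Taylor coefficients of $\log a$ at $1$ up to order eight are bounded uniformly in $\eta\in(0,1]$ and $\tau\ge1$. So (C2) holds with $Q=0$ and
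\[
\phi=5\log(\lambda+1)+\sum_{k=1}^9\phi_k(\lambda+1)^{-k}
\]
for uniformly bounded $\phi_k$. Since $h=\tau$, (C1) holds for one large $\tau$ and all $\eta\in(0,1]$. Condition (C3) is empty. By Theorem~\ref{th:trace}, some bank can be strongly stabilized.

Suppose that one $N$ suffices along a sequence $\eta\to0$, and consider the corresponding functions \eqref{eq:type}. If the coefficients of the $q_k$ are unbounded, divide by the largest one and pass to a limit. The limit is $\sum_{k\ge1}\tilde q_kb^ka^{N-k}$, with $\eta=0$ and not all $\tilde q_k$ zero. It does not vanish identically, because its first nonzero term has a larger delay than the others. It vanishes at $1$, which contradicts Hurwitz's theorem. So the coefficients are bounded. A subsequence then converges to a function \eqref{eq:type} for $\eta=0$, which has no zeros in $\Re\lambda>0$. By Proposition~\ref{prop:ANM}, the coefficient of $\lambda^2$ in its $\bar q$ is at most one. This contradicts the choice of $\epsilon$.
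\end{proof}

\section{Extension to systems with several inputs}\label{sec:mimo}
A blocking zero of a multivariable system is a common zero of all entries of $G$, so its presence is exceptional. When there is none in the closed right half-plane, no obstruction remains.

\begin{theorem}\label{th:mimo}
Let Assumption~\ref{ass:main} hold. Suppose that $m=1$, or $p=1$, or $G$ has normal rank at least two. Let $\alpha\ge0$, and suppose that $G$ has no blocking zeros in $\Re\lambda\ge-\alpha$. Then some bank has a strongly stabilizing PID controller for which $M$ is nilpotent and all zeros of $H$ lie in $\Re\lambda<-\alpha$.
\end{theorem}
\begin{proof}
Let $m=1$. The translates $a(\lambda-\alpha)$ and $b(\lambda-\alpha)$ satisfy (P1)--(P3) with $\nu=0$. For them, $\phi=(n+1)\log(\lambda+1)+c$ satisfies (C1). It satisfies (C3) for large $c$, by the estimate in the proof of Lemma~\ref{lem:open}. Apply Proposition~\ref{prop:suf} with $\kappa$ concentrated at $0$. Compose the resulting form with the linear map
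\[
X\mapsto(X_0,\ X_i,\ X_p+\alpha X_i,\ X_d+2\alpha X_p+\alpha^2X_i),
\]
which is the identity on $L$. We get a monic form $f$ with fast spectrum $\{0\}$ such that $f\circ\gamma$ has no zeros in $\Re\lambda\ge-\alpha$. The proof of Proposition~\ref{prop:forms} turns it into the required controller, which is strongly stabilizing by Proposition~\ref{prop:ANM}. The case $p=1$ follows by transposition.

Now let the normal rank be at least two. We use the usual reduction to one input by a generic preliminary feedback. For $K_0\in\C^{m\times p}$ put $\Delta_0=\Delta-BK_0C$. By Assumption~\ref{ass:main}, $C$ is injective on the kernel of $\Delta_0(\lambda)$ and $B$ maps onto its cokernel. The map $(\lambda,K_0)\mapsto\Delta_0(\lambda)$ is therefore transversal to the manifold of matrices of corank $k$, which has complex codimension $k^2$. Hence, for almost every $K_0$, the corank of $\Delta_0(\lambda)$ is at most one for all $\lambda$. Fix such a $K_0$.

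The matrix $G_0=C\Delta_0^{-1}B=G(I-K_0G)^{-1}$ is not rational, and it has the same normal rank and blocking zeros as $G$. As in the proof of (P3), the entire matrix $\mathcal B=C\adj\Delta_0\,B$ is nonzero at the zeros of $\det\Delta_0$. So it vanishes only at the blocking zeros. It has rank at least two outside a discrete set. Thus the kernels of the nonzero matrices $\mathcal B(\lambda)$ are countably many proper subspaces and a one-parameter holomorphic family of subspaces of codimension at least two. Their union is a null set in $\C^m$. Choose $v$ outside it, with $CBv\ne0$ and $G_0v$ not rational.

The pair $a=\lambda\det\Delta_0$, $b=\mathcal Bv$ satisfies (P1)--(P3), and $b$ has no zeros in $\Re\lambda\ge-\alpha$. The first part of the proof gives complex gains $K_p',K_d',K_i'$ for a bank of this single-input system. The gains
\[
K_p=I_N\otimes K_0+(I_N\otimes v)K_p',\qquad K_d=(I_N\otimes v)K_d',\qquad K_i=(I_N\otimes v)K_i'
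\]
give the original bank the same characteristic function, and $M$ is again nilpotent. Doubling the bank makes the gains real.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
Under Assumptions~\ref{ass:main} and~\ref{ass:single}, allowing any number of coupled copies turns PID stabilizability of a time-delay system into a convex problem. Strong stability then adds at most one linear inequality, on the trace of the high-frequency loop gain. This inequality takes the place of the odd number limitation. It is void when there is at most one blocking zero in the right half-plane, and it can fail when there are three.

The proof gives no estimate of the number of copies and is not a design procedure. By Proposition~\ref{prop:example}, any such estimate must depend on the coefficients of the system. We have not treated blocking zeros on the imaginary axis, input delays, or the exact criterion for systems with several inputs and outputs that have blocking zeros in the right half-plane.

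\appendix
\section{Interpolation with exponential bounds}

\begin{lemma}\label{lem:interp}
Fix an affine line $L$ in $\C^{3p}$ and finitely many disjoint polydiscs with centers $\xi_k$. There is an integer $c_0$ with the following property. Let $\varphi$ be holomorphic and bounded by $\Gamma$ on the polydiscs, and let it vanish on $L$ near each $\xi_k\in L$. Then for every order $\ell\ge1$ there is a polynomial $P$ of degree at most $c_0\ell$ that vanishes on $L$, whose coefficients have absolute sum at most $c_0^\ell\Gamma$, and that satisfies
\[
|P(\xi)-\varphi(\xi)|\le c_0^\ell\,\Gamma\,\|\xi-\xi_k\|^\ell
\]
on the $k$th polydisc.
\end{lemma}
\begin{proof}
Choose polynomials $e_k$ that equal $1$ at $\xi_k$, vanish at the other centers, and vanish on $L$ if $\xi_k\notin L$. Let $T_k$ be the Taylor polynomial of $\varphi$ of degree $\ell-1$ at $\xi_k$. It vanishes on $L$ if $\xi_k\in L$. The polynomial
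\[
\pi_\ell(t)=\sum_{l=\ell}^{2\ell-1}\binom{2\ell-1}{l}t^l(1-t)^{2\ell-1-l}
\]
is divisible by $t^\ell$, and $1-\pi_\ell$ is divisible by $(1-t)^\ell$. Hence $P=\sum_k\pi_\ell(e_k)T_k$ has degree $O(\ell)$ and vanishes on $L$, and $P-\varphi$ vanishes to order $\ell$ at every center. Cauchy's estimates bound the coefficients of $P$. The Schwarz lemma, applied on complex lines through $\xi_k$, gives the last inequality.
\end{proof}

\end{document}
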